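\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\scrC}{\mathcal{C}}
\newcommand{\scrP}{\mathcal{P}}
\newcommand{\scrR}{\mathcal{R}}
\newcommand{\scrS}{\mathcal{S}}
\newcommand{\scrT}{\mathcal{T}}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Top-$k$ Approximation Guarantee for Persistent Episodes over Event Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tracking the $k$ most frequent episodes over a window of an event stream is expensive when only one batch of events fits in memory. A cheaper option is to report the persistent episodes, those that rank in the top-$k$ of many individual batches. The main theorem of Patnaik, Ramakrishnan, Laxman and Chandramouli bounds the resulting error when frequencies drift slowly and few episodes lie near the top-$k$ threshold. Their argument is a case analysis of how long a missed episode must stay just below that threshold. In this paper, we give a short, self-contained proof that needs no such analysis. A few evenly spaced batches yield one small set that contains both the persistent episodes and the true top-$k$. The proof uses slightly weaker hypotheses and gives a sharper bound. It also avoids a step of the original argument that can fail because of rounding.
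\end{abstract}

\section{Introduction}
\label{sec:intro}

Frequent episodes \cite{MTV97} summarize recurring temporal structure in data such as network logs and neuronal spike trains. When the data arrive as a stream, a miner sees one batch at a time, while its user asks about a window of $m$ batches. An episode can lead over the window without leading in any batch, so batchwise results are useful only if something is known about how the stream behaves.

Patnaik \textit{et al.}~\cite{PRLC12} proposed two properties for this purpose: a maximum rate of change $\Delta$, and a top-$k$ separation $(\varphi,\epsilon)$. Their main result \cite[Theorem~3]{PRLC12} concerns the episodes that are in the top-$k$ of at least $v$ batches. If there are at least $k$ of them and
\begin{equation}
\frac{\varphi}{2}>\max\Big\{1,\ \Big(1-\frac vm\Big)(m-v+1)\Big\},
\label{eq:original}
\end{equation}
then they give the top-$k$ of the window with at most $\epsilon km/\mu$ errors, where
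\begin{equation}
\mu=\min\Big\{m-v+1,\ \frac{\varphi}{2},\ \frac12\big(\sqrt{1+2m\varphi}-1\big)\Big\}.
\label{eq:mu}
\end{equation}

We prove this theorem by counting a different set. Separation gives each batch a shortlist of at most $k+\epsilon k$ episodes. Our key observation is that two batches at distance at most $\varphi$ have at least $k$ shortlisted episodes in common. If we inspect one batch in every $\lfloor\varphi\rfloor$, each new shortlist therefore adds at most $\epsilon k$ episodes. An episode on none of these shortlists is too infrequent to matter. This bounds the error by $\epsilon k\lceil m/\lfloor\varphi\rfloor\rceil$, which never exceeds $\epsilon km/\mu$.

\section{Preliminaries}
\label{sec:preliminaries}

An {\em event sequence} is a list of time-stamped symbols from a finite alphabet. An {\em $\ell$-node episode} is a partially ordered set of $\ell$ nodes labelled by such symbols \cite{MTV97}. In \cite{PRLC12} its {\em frequency} is the largest number of non-overlapped occurrences it has in the sequence. We use only that the episodes of the fixed size $\ell$ form a finite class, with at least $k$ members, and that frequencies are real numbers.

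\begin{definition}[Top-$k$ episodes]
Sort the frequencies of all episodes in non-increasing order. An episode is {\em top-$k$} if its frequency is at least the $k^{\rm th}$ entry of this list.
\end{definition}
There are always at least $k$ top-$k$ episodes, and ties can produce more.

\section{Problem Statement}
\label{sec:statement}

The guarantee concerns one window at a time, so we write the window as $W=\langle B_1,\ldots,B_m\rangle$. Let $f^j(\alpha)$ be the frequency of episode $\alpha$ in batch $B_j$, and let $f^j_k$ be the $k^{\rm th}$ largest frequency in that batch.

\begin{definition}[Window Frequency]
The {\em window frequency} of $\alpha$ is $f^W(\alpha)=\sum_{j=1}^m f^j(\alpha)$. We write $\scrT$ for the set of top-$k$ episodes with respect to $f^W$.
\end{definition}

\begin{problem}[Approximate Top-$k$ Mining]
Report a set $\scrR$ of at least $k$ episodes such that the number of missed episodes, $|\scrT\setminus\scrR|$, and the number of wrongly reported episodes, $|\scrR\setminus\scrT|$, are both small. We call the larger of these two numbers the {\em error} of $\scrR$.
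\end{problem}

\section{Method}
\label{sec:method}

We begin with the two properties of the stream introduced in \cite{PRLC12}.

\begin{definition}[Maximum Rate of Change, $\Delta$]
The window has {\em maximum rate of change} $\Delta>0$ if $|f^{j+1}(\alpha)-f^j(\alpha)|\leq\Delta$ for every episode $\alpha$ and every $1\leq j<m$.
\end{definition}

We assume this property throughout. Define the {\em margin} of $\alpha$ in $B_j$ and its {\em total margin} by
\[
x_j(\alpha)=\frac{f^j(\alpha)-f^j_k}{\Delta},\qquad X(\alpha)=\sum_{j=1}^m x_j(\alpha).
\]
Thus $\alpha$ is top-$k$ in $B_j$ exactly when $x_j(\alpha)\geq0$, and $X$ ranks the episodes in the same order as $f^W$.

\begin{definition}[Top-$k$ Separation of $(\varphi,\epsilon)$]
For $\varphi,\epsilon\geq0$, the {\em shortlist} of $B_j$ is $\scrS_j=\{\alpha: x_j(\alpha)\geq-\varphi\}$. The batch has {\em top-$k$ separation} $(\varphi,\epsilon)$ if $|\scrS_j|\leq(1+\epsilon)k$.
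\end{definition}

Both facts that we need about nearby batches come from following the top-$k$ episodes of one batch into the other.

\begin{lemma}
\label{lem:nearby}
For any batches $B_i$ and $B_j$ of $W$:
\begin{enumerate}
\item $|x_i(\alpha)-x_j(\alpha)|\leq2|i-j|$ for every episode $\alpha$.
\item If $|i-j|\leq\varphi$, then $|\scrS_i\cap\scrS_j|\geq k$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry, assume $f^i_k\geq f^j_k$. The $k$ or more top-$k$ episodes of $B_i$ all have frequency at least $f^i_k-|i-j|\Delta$ in $B_j$. Hence $0\leq f^i_k-f^j_k\leq|i-j|\Delta$, which together with $|f^i(\alpha)-f^j(\alpha)|\leq|i-j|\Delta$ gives part~1. If $|i-j|\leq\varphi$, those same episodes have frequency at least $f^j_k-\varphi\Delta$ in $B_j$, so they lie in $\scrS_j$ as well as in $\scrS_i$.
\end{proof}

\subsection{Class of $(v,k)$-Persistent Episodes}

The candidates for the window top-$k$ are the episodes that do well in many batches.

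\begin{definition}[$(v,k)$-Persistent Episode \cite{PRLC12}]
For an integer $1\leq v\leq m$, an episode $\alpha$ is {\em $(v,k)$-persistent} if $x_j(\alpha)\geq0$ for at least $v$ indices $j$. We write $\scrP$ for the set of these episodes.
\end{definition}

\subsubsection{Top-$k$ Approximation}

The plan is to place $\scrP$ and $\scrT$ inside one set with few more than $k$ members. Condition (\ref{eq:original}) implies the conditions on $\varphi$ below, so the following statement contains \cite[Theorem~3]{PRLC12}. The reported set $\scrR$ may be the $k$ most frequent members of $\scrP$, with or without ties, or all of $\scrP$.

\begin{theorem}[Quality of Top-$k$ Approximation]
\label{thm:main}
Suppose that all batches of $W$ have top-$k$ separation $(\varphi,\epsilon)$, where $\varphi\geq1$ and $\frac\varphi2\geq(1-\frac vm)(m-v+1)$. Then every $\scrR\subseteq\scrP$ with $|\scrR|\geq k$ has error at most
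\[
\epsilon k\left\lceil\frac{m}{\lfloor\varphi\rfloor}\right\rceil\ \leq\ \frac{\epsilon km}{\mu},
\]
where $\mu$ is given by (\ref{eq:mu}).
\end{theorem}

\begin{proof}
Let $L=\lfloor\varphi\rfloor$ and $n=\lceil m/L\rceil$. Cut $W$ into $n$ blocks of $L$ consecutive batches, the last block possibly shorter. The {\em center} of a block is its middle batch (the earlier one if there are two). Let $\scrC$ be the union of the shortlists of the $n$ centers. Successive centers are at most $L\leq\varphi$ apart, so by {\em Lemma~\ref{lem:nearby}}(2) each of these shortlists after the first adds at most $\epsilon k$ new episodes. Therefore
\begin{equation}
|\scrC|\leq k+n\epsilon k.
\label{eq:size}
\end{equation}

Let $\beta\notin\scrC$, so that its margin is below $-\varphi$ at every center. In a block of $w\leq\varphi$ batches, the distances to the center add up to $\lfloor w^2/4\rfloor$. By {\em Lemma~\ref{lem:nearby}}(1), the margins of $\beta$ in this block add up to less than $-w\varphi+w^2/2\leq-w\varphi/2$. Summing over the blocks,
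\begin{equation}
X(\beta)<-m\varphi/2.
\label{eq:outside}
\end{equation}

Let $\alpha\in\scrP$. Start with $v$ batches in which its margin is non-negative, and add the other $m-v$ batches one at a time, each adjacent to a batch already taken. By {\em Lemma~\ref{lem:nearby}}(1), its margin in the $t^{\rm th}$ added batch is at least $-2t$. Thus
\begin{equation}
X(\alpha)\geq-(m-v)(m-v+1)\geq-m\varphi/2.
\label{eq:persistent}
\end{equation}

By (\ref{eq:outside}) and (\ref{eq:persistent}), an episode outside $\scrC$ ranks strictly below every member of $\scrP$. Since $|\scrP|\geq k$, it belongs neither to $\scrP$ nor to $\scrT$. So $\scrR$ and $\scrT$ are subsets of $\scrC$ with at least $k$ members each, and by (\ref{eq:size}) each omits at most $n\epsilon k$ members of the other.

It remains to check that $n\mu\leq m$. For $n=1$ this follows from $\mu\leq m-v+1$. For $n\geq2$ we have $m\geq(L+1)+(n-2)L\geq n\varphi/2\geq n\mu$, because $2L\geq L+1>\varphi$.
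\end{proof}

\begin{remark}
The proof in \cite{PRLC12} counts all potential errors, namely the episodes $\beta\notin\scrP$ with $X(\beta)\geq-(m-v)(m-v+1)$. By (\ref{eq:outside}) these lie in $\scrC\setminus\scrP$, so our bound holds for that count too.
\end{remark}

The parameter $v$ determines how much separation is required, but it does not appear in the sharper bound. We now specialize to the three values of $v$ treated in \cite[Corollary~1]{PRLC12}.

\begin{corollary}
\label{cor:cases}
Suppose that $m\geq2$ and that all batches of $W$ have top-$k$ separation $(\varphi,\epsilon)$. The error of any $\scrR\subseteq\scrP$ with $|\scrR|\geq k$ is at most:
\begin{enumerate}
\item $\epsilon k$, when $v=1$ and $\frac\varphi2>m-1$;
\item $\epsilon k\lceil m/2\rceil$, when $v=m$ and $\frac\varphi2>1$;
\item $3\epsilon k$, when $v=\lfloor\frac{m+1}{2}\rfloor$ and $\frac\varphi2>\frac1m\lceil\frac{m-1}{2}\rceil\lceil\frac{m+1}{2}\rceil$.
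\end{enumerate}
\end{corollary}
\begin{proof}
In each case $\frac\varphi2>(1-\frac vm)(m-v+1)$. In the first case $\lfloor\varphi\rfloor\geq m$, and in the second $\lfloor\varphi\rfloor\geq2$. In the third, put $q=\lfloor m/2\rfloor\geq1$. Then $\varphi>2q(q+1)/m>q$, so $m\leq2q+1\leq3\lfloor\varphi\rfloor$. Now apply {\em Theorem~\ref{thm:main}}.
\end{proof}

\section{Results}
\label{sec:results}

In this section we compare our bounds and our argument with those of \cite{PRLC12}. The proof of {\em Theorem~\ref{thm:main}} does not depend on anything here.

\subsection{Comparison of bounds}

Table~\ref{tab:bounds} lists the guarantees in the three special cases. The gain is largest when $v$ is large and the separation is good. For $v=m\geq3$ and $\varphi\geq m$, for instance, the earlier bound is $\epsilon km$ and ours is $\epsilon k$.

\begin{table}[ht]
\centering
\caption{Error bounds under the conditions of {\em Corollary~\ref{cor:cases}}.}
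\label{tab:bounds}
\vspace{1mm}
\begin{tabular}{|l|c|c|c|}
\hline
 & $v=1$ & $v=m$ & $v=\lfloor(m+1)/2\rfloor$\\
\hline
Patnaik \textit{et al.} & $\epsilon km/(m-1)$ & $\epsilon km$ & $4\epsilon km^2/(m^2-1)$\\
This paper & $\epsilon k$ & $\epsilon k\lceil m/2\rceil$ & $3\epsilon k$\\
\hline
\end{tabular}
\end{table}

\subsection{Comparison of proofs}

In \cite{PRLC12}, an episode is said to be in the {\em band gap} of a batch if its margin there lies in $[-\varphi,0)$. Each band gap holds at most $\epsilon k$ episodes, and the proof aims to show that every potential error occupies at least $\mu$ band gaps. An episode that reaches the top-$k$ of some batch either never falls below the band gap or has to cross it, which gives the first two terms of (\ref{eq:mu}). An episode that never reaches the top-$k$ needs a separate estimate, and solving a quadratic inequality gives the third term.

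Our proof replaces all three situations by the count (\ref{eq:size}) and the single estimate (\ref{eq:outside}). This also matters for correctness. Crossing the band gap forces only $\lfloor\varphi/2\rfloor$ batches inside it, whereas Case~(i) of the original proof uses $\varphi/2$.

\begin{example}[A Fast Crossing]
\label{eg:crossing}
Take $\ell=1$ and three symbols, giving episodes $\alpha_1,\alpha_2,\beta$ with the frequencies in Table~\ref{tab:crossing}. Let $k=2$, $m=6$, $v=5$, $\Delta=1$, $\varphi=3$ and $\epsilon=\frac12$. Then $\scrP=\{\alpha_1,\alpha_2\}$, all hypotheses of \cite[Theorem~3]{PRLC12} hold, and $\mu=\frac32$. The episode $\beta$ is not persistent and has the highest window frequency. Yet it lies in the band gap of only one batch, $B_5$.
\end{example}

\begin{table}[ht]
\centering
\caption{Frequencies and margins in {\em Example~\ref{eg:crossing}}.}
\label{tab:crossing}
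\vspace{1mm}
\begin{tabular}{|l|rrrrrr|r|}
\hline
 & $B_1$ & $B_2$ & $B_3$ & $B_4$ & $B_5$ & $B_6$ & Total\\
\hline
Frequency of $\alpha_1$ and of $\alpha_2$ & 4 & 5 & 6 & 7 & 8 & 9 & 39\\
Frequency of $\beta$ & 10 & 9 & 8 & 7 & 6 & 5 & 45\\
Margin of $\beta$ & 6 & 4 & 2 & 0 & $-2$ & $-4$ & 6\\
\hline
\end{tabular}
\end{table}

Rounding down repairs that step, at the cost of a smaller $\mu$. {\em Theorem~\ref{thm:main}} shows that the bound is nevertheless true exactly as Patnaik \textit{et al.} stated it.

\section{Related work}
\label{sec:related}

The closest work is \cite{PRLC12}, to which the model, the notion of persistence and the bound $\epsilon km/\mu$ are due. We have reproved some of its ingredients. {\em Lemma~\ref{lem:nearby}}(1) is a form of its Lemmas~1 and~2, and the first inequality in (\ref{eq:persistent}) is its Lemma~3. The idea that a low frequency in one batch limits an episode in the surrounding batches appears in its Theorem~1 and in Case~(ii) of its Theorem~3. What we add is the overlap of shortlists and its use, at evenly spaced centers, to enclose $\scrP$ and $\scrT$ in one small set.

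The same authors published conference and journal papers on this method \cite{PLCR12,PLCR13}. We have seen only the abstracts of those two papers, so our comparisons, including {\em Example~\ref{eg:crossing}}, refer to the arXiv text. We know of no other proof of the theorem.

Taking a union of local candidate lists is an old technique. The Partition algorithm of Savasere \textit{et al.}~\cite{SON95} finds globally frequent itemsets among those frequent in some part of the database. The threshold algorithm of Fagin \textit{et al.}~\cite{FLN03} discards all unseen objects once $k$ seen objects reach an upper bound on their aggregate score, and our comparison of (\ref{eq:outside}) with (\ref{eq:persistent}) follows that pattern. Both methods consult every part or list, whereas slow drift lets our analysis use only the centers. The stability of the $k^{\rm th}$ largest frequency under small perturbations is standard, and is used, for example, in sampling methods for top-$k$ itemsets \cite{PRUV10}.

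\section{Conclusions}
\label{sec:conclusions}

We have given a short proof that persistent episodes approximate the top-$k$ episodes of a window. It rests on two facts: nearby shortlists share $k$ members, and an episode missing from the shortlists of evenly spaced batches ranks below every persistent episode. The proof recovers the guarantee of \cite{PRLC12} in full and sharpens it to $\epsilon k\lceil m/\lfloor\varphi\rfloor\rceil$. Since it never uses the structure of episodes, it applies to any finite class of patterns whose window score is the sum of its batch scores.

\end{document}
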